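\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\tA}{\tilde A}
\newcommand{\tB}{\tilde B}
\newcommand{\tU}{\tilde U}
\newcommand{\tV}{\tilde V}
\newcommand{\tom}{\tilde\omega}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{Two ReLU Neurons with Unequal Teachers:\\
Exact Landscape Transition and Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

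\begin{document}
\maketitle

\begin{abstract}
The smallest ReLU teacher--student problem in which neurons must specialize has two neurons on each side. For Gaussian inputs, Li, Li, Wu and Wang ruled out spurious local minima of the population loss when the teacher weights have equal norms and form an angle of at most about $127.5^\circ$. We determine exactly when this conclusion holds for an arbitrary pair of linearly independent teacher weights. For each angle $\alpha\in(0,\pi)$ we give a dimension-free threshold $\lambda_c(\alpha)$ such that a spurious local minimum exists if and only if the ratio of the smaller teacher norm to the larger is below $\lambda_c(\alpha)$, and we locate all such minima. We then prove that $\sup_\alpha\lambda_c(\alpha)=1/(3\sqrt3)$. Thus teachers whose norms differ by a factor of at most $3\sqrt3$ produce no spurious minimum at any angle, and this factor is optimal. Gradient flow has the same transition: above the threshold it recovers the teacher from almost every initialization, and below the threshold it fails on an open set.
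\end{abstract}

\section{Introduction}

Teacher--student models isolate the difficulty of optimization from that of approximation. The student can represent the target exactly, so any failure of training on the population loss is caused by the landscape. For shallow ReLU networks with Gaussian inputs this landscape has a closed form \citep{cho,tian}. Even so, deciding which teachers produce \emph{spurious} (non-global) local minima has proved difficult.

The two-neuron case shows this difficulty. \citet{tian} excluded stationary points from some regions, subject to a numerically checked inequality, and left open the configurations in which exactly one teacher lies in the cone of the students. \citet{wu} treated orthogonal teachers with the students constrained to the unit sphere. \citet{li} classified the stationary points of the unconstrained loss for unit teachers at an angle $\alpha\le\pi/2$, and proved that gradient flow then recovers the teacher from almost every initialization. An appendix to their paper extends the classification to $\alpha\le\alpha_\star\approx127.5^\circ$. Their argument is built around the reflection that exchanges the two teachers, and it does not cover unequal norms or larger angles.

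\subsection{Our contributions}

We keep the architecture and loss of \citet{li} and remove both restrictions. The teacher is
\[
f^*(X)=\phi(v_1\cdot X)+\phi(v_2\cdot X),\qquad \phi(t)=\max\{t,0\},\qquad X\sim\mathcal N(0,I_d),
\]
where $v_1,v_2$ are any linearly independent vectors. Let $\alpha$ be their angle and let $\lambda\in(0,1]$ be the ratio of the smaller norm to the larger.

\begin{itemize}
\item \textbf{Landscape analysis.} Spurious local minima exist if and only if $\lambda<\lambda_c(\alpha)$, where $\lambda_c(\alpha)>0$ is the maximum of a function of one variable (Theorem~\ref{thm:landscape}). They all belong to one family of \emph{interlaced} points, at which both students surround the longer teacher. Every non-global stationary point outside this family is a strict saddle.
\item \textbf{The optimal norm ratio.} We prove $\lambda_c(\alpha)<1/(3\sqrt3)$ for all $\alpha$, with equality in the limit $\alpha\to\pi$ (Theorem~\ref{thm:threshold}). In particular, teachers of equal norm produce no spurious minimum at any angle in $(0,\pi)$.
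\item \textbf{Training dynamics.} Gradient flow converges to the teacher from almost every initialization if $\lambda>\lambda_c(\alpha)$, and it is trapped on an open set if $\lambda<\lambda_c(\alpha)$ (Theorem~\ref{thm:flow}).
\end{itemize}

\subsection{Further related work}

\paragraph{Landscapes of shallow ReLU networks.}
\citet{safran} certified spurious minima for orthonormal teachers with $6$ to $20$ neurons. Families of such minima were analyzed by \citet{arjevani} and \citet{huang}. \citet{zimmermann} proved that a learned linear skip connection removes spurious minima for planar teachers when output weights are positive, and gave a three-neuron counterexample without the skip. Our model has no skip connection. For two teachers with equal positive readouts, \citet{sandbrink} examined a two-angle reduction of the loss and reported no non-global minima, which agrees with the case $\lambda=1$ here.

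\paragraph{Origins of the tools.}
Splitting ReLU into its linear and even parts is used by \citet{zhou} and \citet{zimmermann}. The latter also analyze the planar residual between consecutive students, and prove that local minima lie in the teacher span. Proposition~\ref{prop:reduce}(b) is a second-order form of that fact, and we claim no novelty for it. Treating gates and weights as separate variables follows \citet{fiat}. From \citet{li} we take the sum-and-difference form of the interlaced equations, which have no solution for their teachers. We also take from them the time rescaling, the sine inequality and the use of volume expansion in Appendix~\ref{app:flow}. Our estimate there, which is in the spirit of \citet{aizenman}, replaces their blow-up analysis.

\section{Preliminary}

\paragraph{Notation.}
For $w\ne0$, let $\bar w=w/\|w\|$ and $P_w^\perp=I-\bar w\bar w^\top$. In a plane we write $e(\theta)=(\cos\theta,\sin\theta)$ and $e'(\theta)=(-\sin\theta,\cos\theta)$. Whenever an angle $\gamma$ is in use, we abbreviate
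\[
s=\sin\gamma,\qquad c=\cos\gamma,\qquad \tg=2\pi-\gamma .
\]

\subsection{Problem setup}

Let $d\ge2$. The student and its loss are
\[
f(X)=\phi(w_1\cdot X)+\phi(w_2\cdot X),\qquad L(W)=\tfrac12\E\bigl[(f(X)-f^*(X))^2\bigr],\qquad W=(w_1,w_2).
\]
Put $r_i=\|w_i\|$, $\nu_j=\|v_j\|$, $\theta_{ij}=\angle(w_i,v_j)$ and $\gamma=\angle(w_1,w_2)$. The loss is $C^2$ on $\Omega=\{w_1\ne0,\ w_2\ne0\}$. A \emph{stationary point} is a zero of $\nabla L$ in $\Omega$. It is a \emph{strict saddle} if $\nabla^2L$ has a negative eigenvalue there. Local minima are taken over all of $(\R^d)^2$.

The restriction of $L$ to weights in the \emph{teacher plane} $\operatorname{span}\{v_1,v_2\}$ is the loss for $d=2$. After rescaling and relabeling the teachers, we can choose coordinates in this plane so that
\begin{equation}\label{eq:normal}
v_1=e(0),\qquad v_2=\lambda e(\alpha),\qquad 0<\alpha<\pi,\quad 0<\lambda\le1 .
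\end{equation}

\section{Landscape analysis}\label{sec:landscape}

\subsection{Landscape of the squared loss}

\paragraph{Additional notation.}
Suppose that the students point in the directions $e(-x)$ and $e(y)$, so that $w_1,v_1,w_2,v_2$ occur in this order. For $0<x<\pi-\alpha$ and $0<y<\alpha$, set
\begin{gather*}
\gamma=x+y,\qquad z=\alpha-y,\qquad \psi=x+\alpha=\gamma+z,\\
U=y\sin x,\qquad V=x\sin y,\qquad \tU=z\sin\psi,\qquad \tV=(2\pi-\psi)\sin z .
\end{gather*}
Since $\sin t/t$ decreases on $(0,\pi)$, we have $\tU<\tV$, and $U<V$ exactly when $y<x$. For $y<x$ define
\begin{equation}\label{eq:F}
F_\alpha(x,y)=\artanh\frac UV-\artanh\frac{\tU}{\tV}-\artanh\frac s\gamma+\artanh\frac s{\tg}.
\end{equation}

\begin{lemma}[The interlaced curve]\label{lem:curve}
The equation $\frac1{2\pi-x}+\cot x=\frac1\alpha-\cot\alpha$ has a unique root $x_\alpha\in(0,\pi-\alpha)$. The equation $F_\alpha(x,y)=0$ has a unique root $y=y_\alpha(x)\in(0,\min\{x,\alpha\})$ if $x<x_\alpha$, and none otherwise. The function
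\begin{equation}\label{eq:Lambda}
\Lambda_\alpha(x)=\frac{(\tg+s)(U+V)}{(\gamma+s)(\tU+\tV)}\bigg|_{y=y_\alpha(x)}
\end{equation}
is positive and real analytic on $(0,x_\alpha)$, and it tends to $0$ at both endpoints.
\end{lemma}

The proof is in Appendix~\ref{app:curve}. We can therefore define the threshold
\[
\lambda_c(\alpha)=\max_{0<x<x_\alpha}\Lambda_\alpha(x)>0 .
\]

\begin{theorem}[Landscape for arbitrary teachers]\label{thm:landscape}
Assume \eqref{eq:normal}. Up to the order of the students, each stationary point of $L$ belongs to exactly one of the following classes.
\begin{enumerate}
\item \textbf{Global minimum:} $(w_1,w_2)=(v_1,v_2)$.
\item \textbf{Out-of-plane saddles:} some student lies outside the teacher plane. All these points are strict saddles.
\item \textbf{In-plane saddles:} both students lie in the teacher plane, and either they are collinear, or their open cone contains one teacher and the negative of the other. All these points are strict saddles.
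\item \textbf{Interlaced points:} for some $x\in(0,x_\alpha)$ with $\Lambda_\alpha(x)=\lambda$, and with $y=y_\alpha(x)$,
\begin{equation}\label{eq:interlaced}
\begin{aligned}
w_1&=\frac{(\pi-y)\sin y-\lambda(\pi-z)\sin z}{(\pi-\gamma)s}\,e(-x),\\
w_2&=\frac{(\pi-x)\sin x+\lambda(\pi-\psi)\sin\psi}{(\pi-\gamma)s}\,e(y).
\end{aligned}
\end{equation}
\end{enumerate}
Conversely, each root $x$ of $\Lambda_\alpha=\lambda$ gives a stationary point \eqref{eq:interlaced} with positive loss. It is a local minimum if and only if $\Lambda_\alpha-\lambda$ changes sign from positive to negative at $x$. No spurious local minimum has a zero weight. Consequently, for every $d\ge2$,
\[
L\text{ has a spurious local minimum}\iff\lambda<\lambda_c(\alpha).
\]
\end{theorem}

\begin{theorem}[Optimal norm ratio]\label{thm:threshold}
For every $\alpha\in(0,\pi)$ we have $\lambda_c(\alpha)<1/(3\sqrt3)$. Moreover, $\lambda_c(\alpha)\to1/(3\sqrt3)$ as $\alpha\to\pi$.
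\end{theorem}

Theorem~\ref{thm:threshold} concerns only the scalar functions above. It is proved in Appendices~\ref{app:upper} and~\ref{app:limit}, independently of Theorem~\ref{thm:landscape}. Together the two theorems give the following.

\begin{corollary}\label{cor:main}
If the norms of two linearly independent teachers differ by a factor of at most $3\sqrt3$, then every stationary point is a global minimum or a strict saddle, and every local minimum is global. For any larger factor, spurious local minima exist at all angles sufficiently close to $\pi$.
\end{corollary}

\begin{remark}
\citet{li} obtain the dichotomy between global minima and strict saddles for $\lambda=1$ and $\alpha\le\alpha_\star$. In that range they also give formulas for all saddles, which we do not attempt for classes 2 and 3. As an illustration not used in any proof, numerical evaluation gives $\lambda_c(\pi/2)\approx0.11$.
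\end{remark}

The proof of Theorem~\ref{thm:landscape} has three steps. We first reduce to non-collinear students in the teacher plane. We then replace $L$ by a function of two angles with an explicit gradient, and finally analyze the zeros of that gradient. The statements below are proved in Appendix~\ref{app:landscape}.

\subsubsection{Step 1: reduce to the teacher plane}

\begin{proposition}\label{prop:reduce}
(a) A local minimum with a zero weight has zero loss.
(b) A stationary point with a student outside the teacher plane is a strict saddle.
(c) A stationary point with collinear students in the teacher plane is a strict saddle.
\end{proposition}

\subsubsection{Step 2: separate the gates from the weights}

Let $d=2$. For gate angles $a<b<a+\pi$ and free vectors $p=(p_1,p_2)\in(\R^2)^2$, define
\begin{gather*}
f_{a,b,p}(X)=\ind\{e(a)\cdot X>0\}\,p_1\cdot X+\ind\{e(b)\cdot X>0\}\,p_2\cdot X,\\
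\cL(a,b)=\min_p\tfrac12\E\bigl[(f_{a,b,p}-f^*)^2\bigr].
\end{gather*}
This least-squares problem has a unique minimizer $p(a,b)$, which is continuous in $(a,b)$. If $W$ has directions $e(a),e(b)$, then $\nabla L(W)=0$ is precisely the system of normal equations at $p=W$. Hence
\begin{equation}\label{eq:fixed}
W\text{ is stationary}\iff W=p(a,b).
\end{equation}
Let $g=f_{a,b,p(a,b)}-f^*$, and let $H(\theta)=\frac12[g(e'(\theta))+g(-e'(\theta))]$ be its even part. The function $H$ is $\pi$-periodic and may jump at $a$ and $b$. We record its one-sided values as
\[
A=-H(a+),\qquad B=-H(b-),\qquad \tA=-H(a-),\qquad \tB=-H(b+).
\]
They solve two linear systems, one for the arc of length $\gamma=b-a$ between the gates and one for the complementary arc of length $\tg$.

\begin{lemma}[Endpoint equations]\label{lem:endpoint}
Rotate the plane so that $a=0$ and $b=\gamma$. Each of the two pairs in the table below is a sum over the teachers, to which $v_j$ contributes $\nu_j$ times the entry for its direction.
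\begin{center}
\begin{tabular}{lcc}
\toprule
direction & $(\gamma A+sB,\ sA+\gamma B)$ & $(\tg\tA+s\tB,\ s\tA+\tg\tB)$\\
\midrule
$e(x)$ & $(y\sin x,\ x\sin y)$ & $(0,0)$\\
$-e(x)$ & $(y\sin x,\ x\sin y)$ & $(\pi\sin x,\ \pi\sin y)$\\
$e(\gamma+z)$ & $(0,0)$ & $(z\sin(\gamma+z),\ (\tg-z)\sin z)$\\
$e(-z)$ & $(0,0)$ & $((\tg-z)\sin z,\ z\sin(\gamma+z))$\\
\bottomrule
\end{tabular}
\end{center}
Here $0\le x\le\gamma$, $y=\gamma-x$ and $0\le z\le\pi-\gamma$. Moreover,
\begin{equation}\label{eq:jumps}
p_1\cdot e'(a)=A-\tA,\qquad p_2\cdot e'(b)=\tB-B .
\end{equation}
Where no gate direction is collinear with a teacher, $p$ and $\cL$ are analytic and
\begin{equation}\label{eq:gradcL}
\pi\,\partial_a\cL=\tA^2-A^2,\qquad \pi\,\partial_b\cL=B^2-\tB^2 .
\end{equation}
\end{lemma}

\begin{lemma}[Comparison of the two losses]\label{lem:transfer}
Let $W_0$ be a planar stationary point with directions $e(a_0),e(b_0)$ and with $A,B>0$. For $(a,b)$ near $(a_0,b_0)$ and every $W$ with directions $e(a),e(b)$,
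\[
L(p(a,b))\le\cL(a,b)\le L(W).
\]
In particular, $W_0$ is a local minimum of the planar loss if and only if $(a_0,b_0)$ is a local minimum of $\cL$.
\end{lemma}

\subsubsection{Step 3: solve the planar cases}

Call a non-collinear planar pair of students \emph{folded} if its open cone contains one teacher and the negative of the other. Call it \emph{interlaced} if its open cone contains one teacher, while neither the other teacher nor its negative lies in the closed cone.

\begin{lemma}[Planar configurations]\label{lem:cases}
A non-collinear planar stationary point is a permutation of $(v_1,v_2)$, folded, or interlaced.
\end{lemma}

\begin{lemma}[Folded points]\label{lem:folded}
Every folded stationary point is a strict saddle.
\end{lemma}

\begin{lemma}[Interlaced points]\label{lem:interlaced}
Up to the order of the students, the interlaced stationary points are exactly the points \eqref{eq:interlaced} with $\Lambda_\alpha(x)=\lambda$. They have positive loss. Such a point is a local minimum in $(\R^d)^2$ if and only if $\Lambda_\alpha-\lambda$ changes sign from positive to negative at $x$. In that case it is a strict local minimum and an isolated stationary point.
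\end{lemma}

These statements give the classification in Theorem~\ref{thm:landscape}. For its last assertion, Lemma~\ref{lem:curve} shows that $\Lambda_\alpha-\lambda$ is analytic and negative near both ends of $(0,x_\alpha)$, so it has finitely many zeros. It therefore changes sign from positive to negative if and only if it is positive somewhere, that is, if and only if $\lambda<\lambda_c(\alpha)$.

\section{Training dynamics}

We now consider the gradient flow $\dot W=-\nabla L(W)$ in $\Omega$. The landscape theorem does not by itself determine its limit, because a student might run into the origin, where $L$ is not differentiable. This happens only on a null set, whatever the teachers are.

\begin{theorem}[Convergence of gradient flow]\label{thm:flow}
Assume \eqref{eq:normal} and let $d\ge2$. For Lebesgue-almost every initialization, the flow stays in $\Omega$ for all time and converges to a global minimum or to an interlaced point. Furthermore:
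\begin{enumerate}
\item If $\lambda>\lambda_c(\alpha)$, and in particular if $\lambda\ge1/(3\sqrt3)$, then almost every trajectory converges to $(v_1,v_2)$ or $(v_2,v_1)$.
\item If $\lambda<\lambda_c(\alpha)$, then the trajectories from a nonempty open set converge to a spurious local minimum.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:flow}. The case $\lambda=1$, $\alpha\le\pi/2$ is the convergence theorem of \citet{li}.

\section{Conclusion}

For two ReLU neurons with linearly independent teachers, the presence of spurious minima is decided by comparing the norm ratio with a threshold that depends only on the angle. Every angle admits spurious minima when the norms are sufficiently unequal, and no angle does when they are within a factor $3\sqrt3$. We leave open $(i)$ whether $\Lambda_\alpha$ is unimodal, which would make the spurious minimum unique up to permutation, and $(ii)$ whether small initialization avoids the spurious minima when they exist.

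\appendix

\section{Technical lemmas}

\subsection{Gradient and Hessian of the loss}

Let $K(u,v)=\E[\phi(u\cdot X)\phi(v\cdot X)]$ and $\theta=\angle(u,v)$. We use the following formulas \citep{cho,tian,safran}, in which derivatives act on the first argument and $n$ is the direction of $P_u^\perp v$:
\begin{equation}\label{eq:kernel}
\begin{gathered}
K=\frac{\|u\|\|v\|}{2\pi}\bigl(\sin\theta+(\pi-\theta)\cos\theta\bigr),\qquad
\nabla K=\frac{(\pi-\theta)v+\|v\|\sin\theta\,\bar u}{2\pi},\\
\nabla^2K=\frac{\|v\|\sin\theta}{2\pi\|u\|}\bigl(P_u^\perp+nn^\top\bigr).
\end{gathered}
\end{equation}
The kernel is jointly $C^2$ for $u,v\neq0$, with $\nabla^2K=0$ at collinear pairs \citep[Appendix~A]{li}. Put
\[
\sigma_i=r_{3-i}\sin\gamma-\sum_j\nu_j\sin\theta_{ij},\quad
M_{ii}=\frac12+\frac{\sigma_i}{2\pi r_i},\quad
M_{12}=M_{21}=\frac{\pi-\gamma}{2\pi},\quad
G_{ij}=\frac{\pi-\theta_{ij}}{2\pi}.
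\]
For $\xi=(\xi_1,\xi_2)$, let $f_\xi(X)=\sum_i\ind\{w_i\cdot X>0\}\,\xi_i\cdot X$. Then $\nabla L\cdot\xi=\E[(f-f^*)f_\xi]$, and
\begin{align}
\nabla_{w_i}L&=\sum_kM_{ik}w_k-\sum_jG_{ij}v_j,\label{eq:grad}\\
\nabla^2L[\xi,\xi']&=\E[f_\xi f_{\xi'}]+\sum_i\xi_i^\top D_i\xi_i',\qquad
D_i=\nabla^2K(w_i,w_{3-i})-\sum_j\nabla^2K(w_i,v_j).\label{eq:hess}
\end{align}
By \eqref{eq:kernel}, $D_iw_i=0$ and $\tr D_i=d\sigma_i/(2\pi r_i)$. When $d=2$ this means $D_i=\frac{\sigma_i}{\pi r_i}P_{w_i}^\perp$.

The norm $\|X\|$ is independent of the direction of $X$, and both students are active with probability $M_{12}$. Thus, for $t\in\R^2$ and any orthonormal basis $(u_k)$ of $\R^d$,
\begin{equation}\label{eq:trace}
\sum_{k=1}^d\nabla^2L\bigl[(t_1u_k,t_2u_k),(t_1u_k,t_2u_k)\bigr]=d\;t^\top Mt .
\end{equation}

\subsection{Trigonometric estimates}

On $(0,\pi)$ let
\[
S(t)=\frac{\sin t}t,\qquad \omega(t)=\frac1t-\cot t=\frac t3+\frac{t^3}{45}+\cdots .
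\]
The function $S$ is decreasing, with $|S'(t)|\le t/3$. The series for $\omega$ has positive coefficients, so $\omega$ is increasing and convex. Note that $\omega(\gamma)=(s-\gamma c)/(\gamma s)$ and $\omega'(\gamma)=(\gamma^2-s^2)/(\gamma^2s^2)$.

Wilker's inequality states that $(\sin t/t)^2+\tan t/t>2$ for $0<t<\pi/2$ \citep{sumner}. At $t=\gamma/2$ it becomes
\begin{equation}\label{eq:wilker}
\gamma(s-\gamma c)>\gamma^2-s^2,\qquad\text{that is,}\qquad\omega(\gamma)>s\,\omega'(\gamma).
\end{equation}
It follows that
\begin{equation}\label{eq:N}
N:=\frac{2(\gamma-sc)}{\gamma^2-s^2}=\frac2\gamma+\frac{2\omega(\gamma)}{\gamma^2\omega'(\gamma)}
\qquad\text{satisfies}\qquad
\frac2\gamma+\frac{2s}{\gamma^2}<N\le\frac4\gamma ,
\end{equation}
where the upper bound uses $\omega(\gamma)\le\gamma\omega'(\gamma)$.

\begin{lemma}[One teacher between the gates]\label{lem:one}
Let $x,y>0$ and $\gamma=x+y<\pi$. Suppose that $\gamma A+sB=y\sin x$ and $sA+\gamma B=x\sin y$.
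\begin{enumerate}
\item[(a)] $\dfrac{xy\sin y}{\gamma^2}\le A\le\dfrac{xy\sin y}{\gamma s}$ and $\dfrac{x^2\sin y}{\gamma^2}\le B\le\dfrac{xy\sin x}{\gamma s}$. In particular, $A,B>0$.
\item[(b)] If $x\le y$, then $x\sin x\le(\gamma+s)B$.
\item[(c)] $B-A$ has the sign of $x-y$, and $B-A\le\dfrac{\gamma}{6\sqrt3\,(1-\gamma^2/20)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Solving the system and using $\sin x=s\cos y-c\sin y$ and its mirror image gives
\[
A=\frac{y\sin y\,(\omega(\gamma)-\omega(y))}{\gamma s\,\omega'(\gamma)},\qquad
B=\frac{x\sin x\,(\omega(\gamma)-\omega(x))}{\gamma s\,\omega'(\gamma)} .
\]
By convexity, $x\omega(\gamma)/\gamma\le\omega(\gamma)-\omega(y)\le x\omega'(\gamma)$. With \eqref{eq:wilker} this proves the bounds on $A$. The upper bound on $B$ is symmetric, and $\gamma B=x\sin y-sA\ge x\sin y\,(1-y/\gamma)$ gives the lower bound.

For (b), fix $\gamma$. The ratio $x\sin x/B$ increases with $x$, and it equals $\gamma+s$ at $x=y$.

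For (c), $(\gamma-s)(B-A)=xy(S(y)-S(x))$, which has the sign of $x-y$. For $x\ge y$ it is at most $xy(x^2-y^2)/6\le\gamma^4/(36\sqrt3)$, because $xy(x-y)\le\gamma^3/(6\sqrt3)$. Finally, $\gamma-s\ge\frac{\gamma^3}6(1-\gamma^2/20)$.
\end{proof}

\section{The threshold}

Throughout this appendix, $x,y,z,\psi$ and $U,V,\tU,\tV$ are as in Section~\ref{sec:landscape}. Given $\lambda>0$, define $A,B,\tA,\tB$ by
\begin{equation}\label{eq:systems}
\gamma A+sB=U,\quad sA+\gamma B=V,\qquad \tg\tA+s\tB=\lambda\tU,\quad s\tA+\tg\tB=\lambda\tV .
\end{equation}
Adding and subtracting gives
\begin{equation}\label{eq:pm}
B\pm A=\frac{V\pm U}{\gamma\pm s},\qquad \tB\pm\tA=\lambda\,\frac{\tV\pm\tU}{\tg\pm s}.
\end{equation}
Since $2\artanh(U/V)=\log\frac{V+U}{V-U}$, for $y<x$ we obtain
\begin{equation}\label{eq:FAB}
F_\alpha=\artanh(A/B)-\artanh(\tA/\tB).
\end{equation}
Let $\tom(\gamma)=1/\tg+\cot\gamma$, which is strictly decreasing on $(0,\pi)$. Expanding $\sin\psi=s\cos z+c\sin z$ and using $2\pi-\psi=\tg-z$, we find
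\begin{equation}\label{eq:tA}
(\tg^2-s^2)\,\tA/\lambda=\tg\tU-s\tV=\tg s\,z\sin z\,\bigl(\tom(\gamma)-\omega(z)\bigr).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:curve}}\label{app:curve}

The equation for $x_\alpha$ is $\tom(x)=\omega(\alpha)$. It has a unique root in $(0,\pi-\alpha)$, since $\tom(0+)=\infty$ and $\tom(\pi-\alpha)=\frac1{\pi+\alpha}-\cot\alpha<\omega(\alpha)$.

Fix $x$. The ratio $U/V=S(x)/S(y)$ has a positive derivative in $y$, while $\tU/\tV=\sin\psi/((2\pi-\psi)S(z))$ decreases in $y$. The last two terms of \eqref{eq:F} are each increasing in $\gamma$ for $\gamma\le\pi/2$. Their sum equals $-\artanh\frac{2s(\pi-\gamma)}{\gamma\tg-s^2}$, which is also increasing for $\gamma\ge\pi/2$. Hence
\begin{equation}\label{eq:Fy}
\partial_yF_\alpha>0 .
\end{equation}

The function $F_\alpha(x,\cdot)$ is positive near the upper end of its domain. Indeed, if $x\le\alpha$, then $U/V\to1$ as $y\to x$, while $\tU/\tV\le\psi/(2\pi-\psi)<1$. If $x>\alpha$, then as $y\to\alpha$ the second and fourth terms of \eqref{eq:F} cancel, and $S(x)/S(\alpha)>S(x+\alpha)$.

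As $y\to0$, the first and third terms cancel. By \eqref{eq:tA}, $F_\alpha(x,0+)$ then has the sign of $\omega(\alpha)-\tom(x)$, which is the sign of $x-x_\alpha$. This proves the claim about roots. Analyticity follows from \eqref{eq:Fy} and the implicit function theorem.

By \eqref{eq:pm} and \eqref{eq:FAB},
\begin{equation}\label{eq:prop}
(A,B)=\frac{\Lambda_\alpha(x)}\lambda\,(\tA,\tB)\qquad\text{at }y=y_\alpha(x).
\end{equation}
Take $\lambda=\Lambda_\alpha(x)$. As $A>0$, we have $\lambda\tV/\tg=B+sA/\tg\le B+sA/\gamma=V/\gamma$. In other words,
\begin{equation}\label{eq:basic}
\Lambda_\alpha(x)\Bigl(1-\frac z{\tg}\Bigr)\sin z\le\Bigl(1-\frac y\gamma\Bigr)\sin y .
\end{equation}
Thus $\Lambda_\alpha(x)\to0$ whenever $y_\alpha(x)\to0$. This happens as $x\to0$, since $y_\alpha(x)<x$. It also happens as $x\to x_\alpha$: for each small $y>0$ we have $F_\alpha(x_\alpha,y)>0$, so $y_\alpha(x)<y$ for $x$ near $x_\alpha$. \qed

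\subsection{The upper bound in Theorem~\ref{thm:threshold}}\label{app:upper}

Let $y=y_\alpha(x)$ and $\lambda=\Lambda_\alpha(x)$, so that $A=\tA$ and $B=\tB$. We must show $\lambda<1/(3\sqrt3)=0.1924\ldots$, and we use two estimates. First, \eqref{eq:pm} and Lemma~\ref{lem:one}(c) give
\begin{equation}\label{eq:first}
3\sqrt3\,\lambda\,(\tV-\tU)\le T(\gamma):=\frac{\gamma(\tg-s)}{2(1-\gamma^2/20)} .
\end{equation}
Second, \eqref{eq:basic} and Lemma~\ref{lem:one}(a) give
\[
\lambda^2(1-z/\tg)^2\sin^2z\le(x\sin y/\gamma)^2\le xy\sin y/\gamma\le\gamma A .
\]
Substituting \eqref{eq:tA} for $A=\tA$, we obtain $\omega(z)<\tom(\gamma)$ and
\begin{equation}\label{eq:second}
\lambda\le\frac{\gamma\tg s}{\tg^2-s^2}\cdot\frac z{\sin z}\cdot\frac{\tom(\gamma)-\omega(z)}{(1-z/\tg)^2}.
\end{equation}

\paragraph{Case 1: $\gamma\le1$ and $z\ge0.8$.}
By \eqref{eq:first} it suffices to prove $\tV-\tU>T(\gamma)$. Fix $\gamma$ and put $\mu=\pi-\gamma/2-z>0$. Then
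\[
\tV-\tU=(\tg-z)\sin z-z\sin(\gamma+z)=\tg\sin\tfrac\gamma2\cos\mu+2\cos\tfrac\gamma2\;\mu\sin\mu .
\]
The derivative in $\mu$ is $\sin\mu\,[2\cos\frac\gamma2\,(1+\mu\cot\mu)-\tg\sin\frac\gamma2]$, and the bracket decreases on $(0,\pi)$. So the minimum over an interval is attained at an endpoint, and we need only check $\mu=0$ and $z=0.8$.

Since $s\ge0.84\gamma$, we have $s/\tg>\gamma/8>\gamma^2/24+\gamma^2/20$. The value at $\mu=0$ is therefore
\[
\tg\sin\tfrac\gamma2\ge\tfrac12\gamma\tg\,(1-\gamma^2/24)>T(\gamma).
\]
The value at $z=0.8$ is at least $(2\pi-1.8)\sin0.8-0.8>2.41$, whereas $T(\gamma)\le\gamma(2\pi-1.84\gamma)/1.9<2.34$.

\paragraph{Case 2: $\gamma\le1$ and $z\le0.8$.}
Here $1/\tg<0.19$, $\tg/(\tg^2-s^2)<0.197$, $z/\sin z<1.116$, $\gamma c<0.562$ and $\gamma s<0.842$. Using $\omega(z)\ge z/3$,
\begin{align*}
\gamma s\bigl(\tom(\gamma)-\omega(z)\bigr)&\le0.562+0.842\max\{0,\,0.19-z/3\}\\
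&\le\max\{0.562,\ 0.722(1-0.38z)\}\le0.79\,(1-0.19z)^2 .
\end{align*}
Hence \eqref{eq:second} gives $\lambda\le0.197\cdot1.116\cdot0.79<0.18$.

\paragraph{Case 3: $\gamma\ge1$.}
We have $0<\omega(z)<\tom(\gamma)\le\tom(1)<5/6$. Since $\tom(1.8)<0$ and $\omega(2)>5/6$, this forces $\gamma<1.8$, $z<2$ and $1/\tg<0.224$. Using $\sin z/z\ge1-z^2/6$ and $\omega(z)\ge z/3+z^3/45$ in \eqref{eq:second}, we get
\begin{equation}\label{eq:third}
\lambda\le\frac{\gamma(s+\tg c)}{\tg^2-s^2}\cdot\frac{1-\frac25z-\frac2{75}z^3}{(1-z^2/6)(1-0.224z)^2}.
\end{equation}

The second factor is less than $1.35$. Indeed, on $[0,2]$, $1.35$ times its denominator minus its numerator is at least $0.35-0.205z-0.158z^2+0.104z^3$. On $z\ge0$ this cubic is smallest at $z=1.46\ldots$, where it exceeds $0.03$.

For the first factor, put $t=\gamma-1\in[0,0.8]$. The function $\tg s$ is log-concave and exceeds $4.36$ at $\gamma=1$ and at $\gamma=1.8$, hence also in between. Since $\frac{d}{d\gamma}(s+\tg c)=-\tg s$, it follows that $s+\tg c\le3.7-4.36t$. Also $\tg^2-s^2\ge26.9-10.57t$. The quadratic
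\[
0.14(26.9-10.57t)-(1+t)(3.7-4.36t)=0.066-0.8198t+4.36t^2
\]
has negative discriminant, so the first factor is less than $0.14$. Thus \eqref{eq:third} gives $\lambda<0.14\cdot1.35=0.189$.

\medskip
The maximum defining $\lambda_c(\alpha)$ is attained, so the three cases prove $\lambda_c(\alpha)<1/(3\sqrt3)$. \qed

\subsection{The limit in Theorem~\ref{thm:threshold}}\label{app:limit}

Let $\alpha=\pi-\delta$, $x=\delta\hat x$ and $y=\delta\hat y$, with $0<\hat y<\hat x<1$ fixed. As $\delta\to0$,
\[
V+U\sim2xy,\quad V-U\sim\tfrac16xy(x^2-y^2),\quad \tU\sim\pi\delta(1-\hat x),\quad\tV\sim\pi\delta(1+\hat y),
\]
and $\gamma+s\sim2\gamma$, $\gamma-s\sim\gamma^3/6$. Therefore
\[
F_\alpha(x,y)\to\artanh\frac{\hat y}{\hat x}-\artanh\frac{1-\hat x}{1+\hat y}.
\]
Choose $\hat x=(\sqrt3+1)/4$. The limit is strictly increasing in $\hat y$ and vanishes at $\hat y=(\sqrt3-1)/4$. Hence $y_\alpha(\delta\hat x)$ exists for small $\delta$, and $y_\alpha(\delta\hat x)/\delta$ tends to this value of $\hat y$. By \eqref{eq:Lambda},
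\[
\lambda_c(\alpha)\ge\Lambda_\alpha(\delta\hat x)\longrightarrow\frac{2\hat x\hat y}{(\hat x+\hat y)(2+\hat y-\hat x)}=\frac1{3\sqrt3}.
\]
Together with the upper bound, this proves the limit. \qed

\section{Squared-loss landscape}\label{app:landscape}

\subsection{Reduction to the teacher plane}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
(a) Moving the zero weight in the direction $v_j$ shows that $\E[(f-f^*)\phi(v_j\cdot X)]\ge0$. Hence $\E[(f-f^*)f^*]\ge0$. Rescaling $W$ shows that $\E[(f-f^*)f]=0$. Subtracting gives $2L\le0$.

(b) Choose a unit vector $u$ orthogonal to both teachers such that $t=(w_1\cdot u,\,w_2\cdot u)\ne0$. By \eqref{eq:grad}, $Mt=0$. Suppose that $\nabla^2L\succeq0$, and apply \eqref{eq:trace} with a basis containing $u$. Every term must vanish, so $\xi=(t_1u,t_2u)$ lies in the kernel of the Hessian. On the other hand, $D_iw_i=0$, stationarity and \eqref{eq:kernel} give
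\[
\nabla^2L[W,\xi]=\E[ff_\xi]=\E[f^*f_\xi]=\sum_{i,j}\frac{t_i^2\,\nu_j\sin\theta_{ij}}{2\pi r_i}>0,
\]
because $t_i\neq0$ implies $\sin\theta_{ij}>0$. This is a contradiction.

(c) We work in the teacher plane. Let $n$ be a unit normal to the line of the students. Since the teachers are independent, $\sigma_1=\sigma_2<0$.

If $\gamma=0$, then $\xi=(n,-n)$ has $f_\xi=0$, and \eqref{eq:hess} gives $\nabla^2L[\xi,\xi]=\sum_i\sigma_i/(\pi r_i)<0$.

If $\gamma=\pi$, then \eqref{eq:grad} gives $(\pi r_i+\sigma_i)\bar w_i=\sum_j(\pi-\theta_{ij})v_j$ for $i=1,2$. Both right sides lie in the cone spanned by the teachers, which contains no line. So $\pi r_i+\sigma_i\le0$ for some $i$. Moving only that student along $n$ has curvature $\frac12+\sigma_i/(\pi r_i)<0$.
\end{proof}

\subsection{The gated loss}

\begin{proof}[Proof of Lemma~\ref{lem:endpoint}]
Let $\Delta=p_1+p_2-v_1-v_2$. The odd part of $g$ is $\Delta\cdot X/2$, and its even part is given by
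\[
2H(\theta)=\sgn(\sin(a-\theta))\,p_1\cdot e'(\theta)+\sgn(\sin(b-\theta))\,p_2\cdot e'(\theta)-\sum_j|v_j\cdot e'(\theta)| .
\]
Reading off the jumps at $a$ and $b$ gives \eqref{eq:jumps}. For any $p$, polar coordinates give
\[
\tfrac12\E[g^2]=\frac1\pi\int_a^{a+\pi}H^2\,d\theta+\frac18\|\Delta\|^2 .
\]
This is a strictly convex quadratic in $p$. Its coefficients are analytic in $(a,b)$ as long as the gates avoid the teacher lines. By optimality of $p(a,b)$, we may differentiate with $p$ held fixed. Then only the positions of the jumps move, which gives \eqref{eq:gradcL}.

Now take $a=0$ and $b=\gamma$. For $t\in\{0,\gamma\}$, the normal equation $\E[g(X)\ind\{e(t)\cdot X>0\}X]=0$ reads $\int_t^{t+\pi}He'\,d\theta=\pi\Delta/4$. Since $He'$ changes sign under a shift by $\pi$, the two equations amount to
\begin{equation}\label{eq:ne}
\int_0^\gamma He'\,d\theta=0,\qquad\int_\gamma^\pi He'\,d\theta=\frac\pi4\Delta .
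\end{equation}
Let $\vartheta_j\in[0,\pi)$ be the angle of the line through $v_j$. On $(0,\gamma)$ and on $(\gamma,\pi)$ we have $H''+H=-\sum_j\nu_j\delta_{\vartheta_j}$.

The function $\chi(\theta)=(\theta-\gamma)\sin\theta$ vanishes at $0$ and $\gamma$, and $\chi''+\chi=2\cos\theta$. Integrating by parts twice,
\[
0=2\int_0^\gamma H\cos\theta\,d\theta=-\gamma A-sB+\sum_{0<\vartheta_j<\gamma}\nu_j(\gamma-\vartheta_j)\sin\vartheta_j .
\]
This is the first entry of the middle column. The same computation with $-\chi$ on $(\gamma,\pi)$ gives
\[
\frac\pi2\Delta\cdot e'(\pi)=-2\int_\gamma^\pi H\cos\theta\,d\theta=-(\pi-\gamma)\tA-s\tB+\sum_{\gamma<\vartheta_j<\pi}\nu_j(\vartheta_j-\gamma)\sin\vartheta_j .
\]
For $\gamma<\theta<\pi$ both gates are closed at $e'(\theta)$, so $H(\theta)+\Delta\cdot e'(\theta)/2=-f^*(e'(\theta))$. Letting $\theta\to\pi$ gives $\Delta\cdot e'(\pi)/2=\tA-f^*(e'(\pi))$. Hence
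\[
\tg\tA+s\tB=\pi f^*(e'(\pi))+\sum_{\gamma<\vartheta_j<\pi}\nu_j(\vartheta_j-\gamma)\sin\vartheta_j .
\]
As $e'(\pi)=(0,-1)$, this is the first entry of the last column in each of the four rows. The second entries follow from the reflection $\theta\mapsto\gamma-\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
The second inequality holds by the definition of $\cL$. For the first, let $p=p(a,b)$ and $(n_1,n_2)=(e(a),e(b))$. Almost everywhere, the ReLU network with weights $p$ equals $f_{a,b,p}+D$, where
\[
D(X)=\sum_i|p_i\cdot X|\,\ind\{(p_i\cdot X)(n_i\cdot X)<0\}.
\]
The function $D$ is even and nonnegative, so $L(p)-\cL(a,b)=\E[D\,(g_{\rm even}+D/2)]$.

As $(a,b)\to(a_0,b_0)$ we have $p\to W_0$. On the unit circle, $D\to0$ uniformly and its support shrinks to the points $\pm e'(a_0),\pm e'(b_0)$. Also $g$ converges uniformly to the residual of $W_0$, whose even part equals $-A$ or $-B$ at those points. So eventually $g_{\rm even}+D/2<0$ on the support of $D$, which proves the first inequality. The last assertion follows because $p$ is continuous and both inequalities are equalities at $W_0$.
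\end{proof}

\subsection{Planar configurations}

Take $a=0$ and $b=\gamma$, and write $v_j=\nu_je(\psi_j)$. By \eqref{eq:jumps}, the conditions
\begin{equation}\label{eq:match}
A=\tA,\qquad B=\tB
\end{equation}
hold exactly when $p=(r_1e(0),r_2e(\gamma))$ for some real $r_1,r_2$. In that case $f_{a,b,p}=r_1\phi(e(0)\cdot X)+r_2\phi(e(\gamma)\cdot X)$. Measure the angles $\theta_{ij}$ from the gate directions. By \eqref{eq:kernel}, the tangential components of the normal equations are
\begin{equation}\label{eq:radii}
(\pi-\gamma)s\,r_2=\sum_j\nu_j(\pi-\theta_{1j})\sin\psi_j,\qquad
(\pi-\gamma)s\,r_1=\sum_j\nu_j(\pi-\theta_{2j})\sin(\gamma-\psi_j).
\end{equation}
By \eqref{eq:fixed}, a stationary point with these directions exists if and only if \eqref{eq:match} holds and both numbers in \eqref{eq:radii} are positive. At such a point $H$ is continuous, $\sigma_1=2H(0)=-2A$ and $\sigma_2=-2B$.

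\begin{proof}[Proof of Lemma~\ref{lem:cases}]
By \eqref{eq:radii}, some teacher has its angle in $(0,\pi)$, and some teacher has its angle in $(\gamma-\pi,\gamma)$.

Suppose that no teacher has its angle in $(0,\gamma)$. Then the angles are $\gamma+z$ and $-z'$ with $z,z'\in[0,\pi-\gamma)$. Lemma~\ref{lem:endpoint} gives $A=B=0$. So $\tA=\tB=0$, which forces $z=z'=0$. By \eqref{eq:radii}, the students are then equal to the teachers.

Otherwise one teacher lies in the open cone of the students, and $A,B>0$ by Lemmas~\ref{lem:endpoint} and~\ref{lem:one}. Both entries in the last column for the other teacher must then be positive. This excludes the first row and the endpoints of the second row. The remaining positions are the folded and the interlaced ones.
\end{proof}

\subsection{Folded points}

\begin{proof}[Proof of Lemma~\ref{lem:folded}]
Label the teachers as $\nu_1e(x_1)$ and $-\nu_2e(x_2)$, with no assumption on their norms, and let $y_j=\gamma-x_j$. By reflection we may assume $x_2\ge y_2$.

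\emph{A curvature test.} For $u\in\R^2$, let $\xi=(u,-u)$ and $q(\theta)=u\cdot e'(\theta)$. By \eqref{eq:hess},
\[
\frac\pi2\nabla^2L[\xi,\xi]=\int_0^\gamma q^2\,d\theta-\frac A{r_1}q(0)^2-\frac B{r_2}q(\gamma)^2 .
\]
For $q(\theta)=\cos(\gamma-\theta)-\frac{s^2}{\gamma-sc}\sin(\gamma-\theta)$, the integral equals $1/N$ and $q(\gamma)=1$. Since $A,B>0$, it suffices to show $r_2/B<N$.

\emph{A bound on $r_2/B$.} Write $(A,B)=(A_1,B_1)+(A_2,B_2)$, where $(A_j,B_j)$ is $\nu_j$ times the solution in Lemma~\ref{lem:one} for $(x_j,y_j)$. By Lemma~\ref{lem:endpoint} and \eqref{eq:match},
\begin{equation}\label{eq:fold}
\tg A+sB=\pi\nu_2\sin x_2,\qquad sA+\tg B=\pi\nu_2\sin y_2 .
\end{equation}
Thus $(\tg-s)(A-B)=\pi\nu_2(\sin x_2-\sin y_2)\ge0$. Lemma~\ref{lem:one}(c) gives $A_2\le B_2$. Hence $A_1\ge B_1$, and so $x_1\le y_1$. By Lemma~\ref{lem:one}(b), $\nu_1x_1\sin x_1\le(\gamma+s)B_1$. For the second teacher,
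\[
\nu_2x_2\sin x_2=sA_2+\gamma B_2+x_2\nu_2(\sin x_2-\sin y_2)\le(\gamma+s)B_2+\frac{x_2(\tg-s)}\pi(A-B).
\]
The identity $\sigma_1=-2A$ and the equation $\gamma A+sB=\sum_j\nu_jy_j\sin x_j$ give
\[
\gamma s\,r_2=\gamma\sum_j\nu_j\sin x_j-2\gamma A=\sum_j\nu_jx_j\sin x_j+sB-\gamma A .
\]
Put $\beta=x_2/\gamma$ and $\eta=\beta(\tg-s)/\pi-1$. Combining the last three relations yields
\[
\frac{r_2}B\le\frac2\gamma+\Bigl(\frac AB-1\Bigr)\frac\eta s .
\]
By \eqref{eq:N}, it remains to prove $(A/B-1)\eta\le2s^2/\gamma^2$. We may assume $\eta>0$.

\emph{The remaining inequality.} By Lemma~\ref{lem:one}(a) and \eqref{eq:fold},
\[
B>B_2\ge\beta^2\nu_2\sin y_2\ge\beta^2(\tg+s)B/\pi,\qquad\text{so}\qquad\beta^2<\frac\pi{\tg+s}.
\]
Suppose that $\gamma\ge1.3$. Then $t=\pi-\gamma<1.85$ satisfies $t\le2\sin t=2s$, and
\[
(\tg-s)^2=(\pi+t-s)^2\le\pi^2+3\pi(t-s)\le\pi(\tg+s).
\]
This contradicts $\eta>0$. Hence $\gamma<1.3$, which gives $\tg+s>5.9$ and $\beta<3/4$.

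Let $k=(\tg-s)/(\tg+s)<1$. Since $\tg+s<2\pi$, we have $0<\eta<\sqrt2\,k-1$. By \eqref{eq:fold} and $\sin x_2/\sin y_2\le x_2/y_2<3$,
\[
\frac{A-B}{A+B}=\frac1k\cdot\frac{\sin x_2-\sin y_2}{\sin x_2+\sin y_2}<\frac1{2k},\qquad\text{so}\qquad\frac AB-1<\frac2{2k-1}.
\]
The ratio $(\sqrt2k-1)/(2k-1)$ increases with $k$. Therefore $(A/B-1)\eta<2(\sqrt2-1)<1$, whereas $2s^2/\gamma^2>2S(1.3)^2>1$.
\end{proof}

\subsection{Interlaced points}

\begin{proof}[Proof of Lemma~\ref{lem:interlaced}]
\emph{Location.} For the moment, call the teacher inside the student cone $v_1$, scale it to unit length, and allow any $\lambda=\|v_2\|>0$. In suitable coordinates $v_1=e(0)$, $v_2=\lambda e(\alpha)$, and the gates are $a=-x$ and $b=y$, with $0<x<\pi-\alpha$ and $0<y<\alpha$. Lemma~\ref{lem:endpoint} then gives exactly the systems \eqref{eq:systems}.

Since $\tV>\tU$, \eqref{eq:pm} shows that \eqref{eq:match} requires $y<x$. By \eqref{eq:FAB} and \eqref{eq:prop}, condition \eqref{eq:match} is thus equivalent to $x<x_\alpha$, $y=y_\alpha(x)$ and $\lambda=\Lambda_\alpha(x)$. Theorem~\ref{thm:threshold} gives $\lambda<1$, so the inner teacher is the longer one, in agreement with \eqref{eq:normal}.

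Formula \eqref{eq:radii} becomes \eqref{eq:interlaced}. Clearly $r_2>0$. Since $\gamma<\pi<\tg$, \eqref{eq:basic} implies $\lambda(1-z/\pi)\sin z<(1-y/\pi)\sin y$, which says that $r_1>0$. So each root of $\Lambda_\alpha=\lambda$ gives a stationary point. Its loss is positive because $A>0$.

\emph{Convexity in $y$.} Fix such a point $(x_0,y_0)$ and regard $\cL$ as a function of $(x,y)$. By \eqref{eq:gradcL},
\[
\pi\,\partial_x\cL=A^2-\tA^2,\qquad\pi\,\partial_y\cL=B^2-\tB^2 .
\]
Let a prime denote $\partial_y$ at fixed $x$ and $\lambda$. Differentiating \eqref{eq:systems} gives
\begin{align*}
\gamma A'+sB'&=\sin x-A-cB,& sA'+\gamma B'&=x\cos y-cA-B,\\
\tg\tA'+s\tB'&=-\lambda\sin\psi+\tA-c\tB,& s\tA'+\tg\tB'&=-\lambda(2\pi-\psi)\cos z-c\tA+\tB .
\end{align*}
We solve for $A'$ and $\tA'$, using \eqref{eq:systems} and the identities
\[
\gamma\sin x-sx\cos y=U-cV,\qquad \tg\sin\psi-s(2\pi-\psi)\cos z=\tU+c\tV .
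\]
The result is
\[
A'=\frac{2(s-\gamma c)}{\gamma^2-s^2}B=\frac{sN-2c}\gamma B,\qquad
\tA'=-\frac{2(s+\tg c)}{\tg^2-s^2}\tB=-\frac{s\tilde N+2c}{\tg}\tB,
\]
where
\[
\tilde N=\frac{2(\tg+sc)}{\tg^2-s^2}\le\frac2{\tg-s}\le\frac1{\pi-\gamma}.
\]
At the stationary point, \eqref{eq:match} holds and $\sin x+\lambda\sin\psi-2A=r_2s$. Subtracting the two differentiated equations on the left therefore gives
\[
B'-\tB'=r_2-(N+\tilde N)B .
\]
By \eqref{eq:interlaced}, Lemma~\ref{lem:one}(a) and \eqref{eq:N},
\[
\frac{r_2}B>\frac{(\pi-x)\gamma}{(\pi-\gamma)xy}=\frac\gamma{xy}+\frac\gamma{(\pi-\gamma)x}>\frac4\gamma+\frac1{\pi-\gamma}\ge N+\tilde N .
\]
Hence $\partial_y(B-\tB)>0$ and $\partial_y^2\cL>0$ at $(x_0,y_0)$.

\emph{Reduction to one variable.} For $x$ near $x_0$, the function $\cL(x,\cdot)$ has a unique minimizer $\hat y(x)$ near $y_0$, determined by $B=\tB$. Let $\ell(x)=\cL(x,\hat y(x))$. Write $\asymp$ for equality up to a positive factor. Then
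\begin{align*}
\ell'(x)&\asymp(A-\tA)(x,\hat y(x))\asymp F_\alpha(x,\hat y(x))\asymp\hat y(x)-y_\alpha(x)\\
&\asymp(\tB-B)(x,y_\alpha(x))\asymp\lambda-\Lambda_\alpha(x).
\end{align*}
These five relations follow in turn from \eqref{eq:gradcL}, \eqref{eq:FAB}, \eqref{eq:Fy}, the inequality $\partial_y(B-\tB)>0$, and \eqref{eq:prop}. The zero $x_0$ of $\Lambda_\alpha-\lambda$ is isolated. So $\cL$ has a local minimum at $(x_0,y_0)$ if and only if $\Lambda_\alpha-\lambda$ changes sign from positive to negative, and the minimum is then strict. By Lemma~\ref{lem:transfer} and the uniqueness of $p(a,b)$, the same holds for the planar loss.

\emph{Higher dimensions.} A local minimum in $(\R^d)^2$ that lies in the plane is a planar local minimum. Conversely, suppose that our point is a planar local minimum. Then \eqref{eq:trace} with $d=2$ gives $M\succeq0$. Moreover,
\[
4\pi^2\det G=(\pi-x)(\pi-z)-(\pi-\psi)(\pi-y)=xz+y(2\pi-\psi)>0 .
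\]
Since the teachers are independent, \eqref{eq:grad} shows that $M$ is invertible. So $M\succ0$ in a neighborhood of the point in $(\R^d)^2$.

Decompose a nearby $W$ as $W^\parallel+W^\perp$ relative to the teacher plane. If $W^\perp\ne0$, then \eqref{eq:grad} gives
\[
\frac d{dt}L(W^\parallel+tW^\perp)=t\sum_{i,k}M_{ik}\,w_i^\perp\cdot w_k^\perp>0\qquad(0<t\le1).
\]
Hence the point is a strict local minimum in $(\R^d)^2$. All nearby stationary points are planar and interlaced. There are finitely many of these, so the point is isolated.
\end{proof}

\section{Global convergence and boundary avoidance}\label{app:flow}

For $W(0)\in\Omega$, let $[0,T)$ be the maximal interval of existence in $\Omega$. Since $\E[f^2]\ge(r_1^2+r_2^2)/2$, the sublevel sets of $L$ are bounded. So each trajectory is bounded, and by \eqref{eq:grad} it has bounded speed.

\citet{kurdyka} proved that if a positive $C^1$ function on a bounded open set is definable in an o-minimal structure, then its gradient descent trajectories have bounded length. By \eqref{eq:kernel}, $L+1$ is definable in $\R_{\rm an}$, so this applies on the intersection of $\Omega$ with a large ball. Thus each trajectory has finite length and a limit $W_*$ as $t\to T$. If $W_*\in\Omega$, then $T=\infty$ and $W_*$ is stationary. We show that $W_*\notin\Omega$ only for a null set of initializations.

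\subsection{A sine inequality}

For $u\ne0$ and $w\in\R^d$, put
\[
\rho(u,w)=K(u,w)-K(u,v_1)-K(u,v_2),\qquad
\sigma(u,w)=\|P_u^\perp w\|-\|P_u^\perp v_1\|-\|P_u^\perp v_2\| .
\]
Note that $\sigma_1=\sigma(\bar w_1,w_2)$. The next lemma and its convexity proof extend a lemma of \citet{li} to arbitrary teachers.

\begin{lemma}\label{lem:sine}
Let $\|u\|=1$, $P_u^\perp\nabla_u\rho(u,w)=0$ and $\rho(u,w)\ge0$. Then $\sigma(u,w)<0$, unless $(u,w)$ is $(-\bar v_1,v_2)$ or $(-\bar v_2,v_1)$.
\end{lemma}

\begin{proof}
Let $b=\|P_u^\perp w\|$ and $b_j=\|P_u^\perp v_j\|$. Since $b_1+b_2>0$, we may assume $b>0$. Put $\chi=\pi-\angle(u,w)\in(0,\pi)$ and $\chi_j=\pi-\angle(u,v_j)$. The gradient condition reads
\[
\chi P_u^\perp w=\chi_1P_u^\perp v_1+\chi_2P_u^\perp v_2,\qquad\text{so}\qquad\chi b\le\chi_1b_1+\chi_2b_2 .
\]
The function $q(t)=t\omega(t)$ is increasing and strictly convex with $q(0)=0$, and $2\pi K(u,w)=b\,q(\chi)$. Let $\kappa=\chi q'(\chi)-q(\chi)>0$. The tangent line to $q$ at $\chi$ gives
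\[
2\pi K(u,v_j)\ge q'(\chi)\chi_jb_j-\kappa b_j,
\]
with equality only if $\chi_j\in\{0,\chi\}$. For $\chi_j=\pi$ this holds because the left side is positive and $b_j=0$. Summing over $j$ and using $\rho\ge0$, we get $bq(\chi)\ge q'(\chi)\chi b-\kappa(b_1+b_2)$. That is, $b\le b_1+b_2$.

Suppose that equality holds. If $\chi_1=\chi_2=0$, the teachers are parallel. If $\chi_1=\chi_2=\chi$, equality in the triangle inequality again makes them parallel. So, up to relabeling, $\chi_1=0$ and $\chi_2=\chi$. Then $u=-\bar v_1$ and $P_u^\perp w=P_u^\perp v_2$. As $w$ and $v_2$ make the same angle with $u$, we conclude that $w=v_2$.
\end{proof}

\subsection{Avoidance of zero weights}

\begin{lemma}\label{lem:sign}
Suppose that $r_1(t)\to0$ as $t\to T$. Then $w_2(t)\to w_*\ne0$, and $\sigma_1(t)<0$ for $t$ near $T$. If $T=\infty$, then $\limsup_{t\to\infty}\sigma_1(t)<0$.
\end{lemma}

\begin{proof}
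Write $u=\bar w_1$. The flow gives
\[
\dot r_1=-\rho(u,w_2)-r_1/2,\qquad \dot u=-r_1^{-1}P_u^\perp\nabla_u\rho(u,w_2).
\]
The sum $K(u,v_1)+K(u,v_2)$ has a positive minimum on the unit sphere. If $w_*=0$, then $r_1$ would eventually increase, which is impossible. So $w_*\ne0$.

Let $\tau=\int_0^tdt'/r_1(t')$. Then $\tau\to\infty$, because $r_1$ is bounded, and $r_1\le C(T-t)$ when $T<\infty$. We have
\[
\frac{d\rho}{d\tau}=-\|P_u^\perp\nabla_u\rho\|^2+\nabla_w\rho\cdot\frac{dw_2}{d\tau}.
\]
The last term is integrable, since the trajectory has finite length. As $\rho$ is bounded, it converges to some $\rho_*$, and $\|P_u^\perp\nabla_u\rho\|^2$ is integrable in $\tau$. This integrand is uniformly continuous, because $(u,w_2)$ is bounded and Lipschitz in $\tau$. Hence it tends to zero. Also $\rho_*\ge0$, since otherwise $r_1$ would eventually increase.

Every limit point of $(u,w_2)$ therefore satisfies the hypotheses of Lemma~\ref{lem:sine}. If none of them is exceptional, then $\limsup\sigma_1<0$ by compactness.

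Otherwise, up to relabeling the teachers, $w_*=v_2$. Since $\rho(u,v_2)=-K(u,v_1)$ is nonnegative only at $u=-\bar v_1$, we have $u\to-\bar v_1$. Moreover,
\[
\dot w_2\to\zeta:=\nabla K(v_2,v_1)=\frac{(\pi-\alpha)v_1+\nu_1\sin\alpha\,\bar v_2}{2\pi}\neq0 .
\]
As $w_2$ converges, this forces $T<\infty$ and $w_2=v_2-(T-t)(\zeta+o(1))$. The map $(u,w)\mapsto\|P_u^\perp w\|$ is smooth near $(-\bar v_1,v_2)$. At that point, its derivative in $w$ along $\zeta$ is $\nu_1\sin^2\alpha/(2\pi)>0$. By the mean value theorem, $\|P_u^\perp w_2\|<\|P_u^\perp v_2\|$ for $t$ near $T$, and so $\sigma_1<0$.
\end{proof}

\begin{proposition}\label{prop:null}
The set of initializations with $W_*\notin\Omega$ is null.
\end{proposition}

\begin{proof}
Let $J(t)$ be the Jacobian determinant of the flow map $W(0)\mapsto W(t)$, and let $h(W)=1/r_1+1/r_2$. Since $d\ge2$, the function $h$ is integrable on each bounded set $\Omega_n=\{W\in\Omega:L(W)<n\}$. Wherever it is defined, the flow maps $\Omega_n$ injectively into itself. By Tonelli's theorem and a change of variables,
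\[
\int_{\Omega_n}\int_0^{T}e^{-t}J(t)\,h(W(t))\,dt\,dW(0)\le\int_{\Omega_n}h<\infty .
\]
So the inner integral is finite for almost every initialization. We show that it is infinite whenever $W_*\notin\Omega$.

By symmetry we may assume $r_1\to0$. Liouville's formula and \eqref{eq:trace} give
\[
\frac d{dt}\log J=-\tr\nabla^2L=-d\Bigl(1+\frac{\sigma_1}{2\pi r_1}+\frac{\sigma_2}{2\pi r_2}\Bigr).
\]
By Lemma~\ref{lem:sign}, $\sigma_2/r_2$ is bounded and $\sigma_1<0$ near $T$. If $T<\infty$, then $J$ is bounded below and $h\ge1/(C(T-t))$, so the inner integral diverges. If $T=\infty$, then $\frac d{dt}\log J\to+\infty$, and it diverges again.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flow}}

By Proposition~\ref{prop:null}, almost every trajectory exists for all time and converges to a stationary point.

We exclude strict saddles as in \citet{lee}. Suppose that a $C^1$ local diffeomorphism has a fixed point at which its derivative has an eigenvalue of modulus greater than one. The center-stable manifold theorem \citep[Theorem~III.7]{shub} states that the points whose forward orbits remain in a small ball around it lie on a $C^1$ manifold of positive codimension. This applies to the time-one map of the flow at each strict saddle, and countably many of these balls cover all strict saddles. A trajectory converging to a strict saddle therefore lies on one of countably many null sets at some integer time. The flow maps are $C^1$ diffeomorphisms onto their images, so the corresponding initializations form a null set.

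By Theorem~\ref{thm:landscape}, the only remaining limits are global minima and interlaced points. If $\lambda>\lambda_c(\alpha)$, there are no interlaced points. With Theorem~\ref{thm:threshold}, this proves the first claim. If $\lambda<\lambda_c(\alpha)$, Lemma~\ref{lem:interlaced} provides a spurious strict local minimum that is an isolated stationary point. With $L$ as a Lyapunov function it is asymptotically stable, which proves the second claim. \qed

\end{document}
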